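# A subsampled cutting-plane method for convex minimization in $\tilde O(d^{2.543})$ time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that minimizes any convex function of $d$ variables with $\tilde O(d)$ calls to a first-order oracle and $\tilde O(d^{2.543})$ further floating point operations (FLOPS). Accuracy and conditioning enter only through logarithms. The best published bound we know of is $\tilde O(d^3)$, because cutting-plane methods pay for a dense matrix–vector product after every cut. Our algorithm does not form the new center after a cut. It queries at a Gaussian point whose mean depends on the center, and it draws this point from a subsample that contains $\tilde O(\sqrt d)$ earlier cuts on average. As the inner solver of a subsampled proximal Newton method, it solves least squares with an arbitrary convex regularizer in $\tilde O(\mathrm{nnz}(X)+d^{2.543})$ FLOPS.

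## 1. Introduction

Our starting point is regularized empirical risk minimization,

$$\min_{w\in\mathbb R^d}\ F(w)=\sum_{i=1}^n f_i(x_i^\top w)+R(w),\tag{1}$$

with convex losses $f_i$, a convex and possibly non-smooth regularizer $R$, and a data matrix $X$ whose rows $x_i^\top$ are nonzero. Liu, Hsieh, Lee and Sun (2017) use leverage scores to compress the Hessian of the loss to $\tilde O(d)$ rows. A proximal Newton step then needs one pass over the data and one subproblem whose size does not depend on $n$. They solve the subproblem in $\tilde O(d\sqrt{\kappa d})$ FLOPS, where $\kappa$ is the condition number.

A Newton-type method should not have to pay for $\kappa$. When $R=0$ it does not, since the subproblem is a linear system. For a general $R$, however, the subproblem is a general convex program. The standard way to remove $\kappa$ is then a cutting-plane method, which makes $\tilde O(d)$ cuts and spends order $d^2$ FLOPS on each (Lee, Sidford and Wong, 2015; Jiang et al., 2020). Each cut depends on the previous one, so these products cannot simply be batched.

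We show that the amortized cost of a cut can be reduced to $\tilde O(d^{1.543})$ for every convex function, while keeping $\tilde O(d)$ oracle calls. Here $\tilde O$ hides powers of logarithms of the problem parameters, including the accuracy. The total of $\tilde O(d^{2.543})$ FLOPS is the cost of $\tilde O(\sqrt d)$ rectangular matrix products. It would be $d^{2.5+o(1)}$ if those products took nearly quadratic time. For (1) we obtain the following bounds, each with $\tilde O(d)$ oracle calls to $R$:

- $\tilde O(\mathrm{nnz}(X)+d^{2.543})$ FLOPS for least squares, and for losses whose curvature varies by a bounded factor;
- $\tilde O((n+d)\,d^{1.543})$ FLOPS for arbitrary convex losses.

Section 2 describes the method and Section 3 reviews earlier work. Section 4 contains the analysis, and Section 5 derives the consequences for (1). Proofs of the intermediate results are in the appendices.

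## 2. A subsampled cutting-plane method

Let $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be closed and convex, with minimum $F^*$. We are given $0<r\le D$ and $V$ such that

$$F\text{ has a minimizer }w^*\text{ with }\|w^*\|_2\le D,\qquad F(w)\le F^*+V\ \text{ whenever }\|w\|_2\le r.\tag{2}$$

At a point $w$, the oracle returns $F(w)$. Unless $w$ is a minimizer, it also returns $g\ne0$ such that $\langle g,w'\rangle\le\langle g,w\rangle$ whenever $F(w')<F(w)$. A subgradient will do, as will a hyperplane separating $w$ from the domain. Linear optimization over a convex body with a separation oracle and a known inner ball is a special case.

We count exact real operations, including square roots, exponentials, and Gaussian and uniform samples. Write $\|v\|_M=(v^\top Mv)^{1/2}$. Assume $d\ge4$. For accuracy $\epsilon\le V$ and failure probability $p\le1/2$, put

$$L=\Big\lceil C_0\log\frac{dDV}{r\epsilon p}\Big\rceil,\qquad \tau=L^{-3},\qquad \beta=d^{-1/2},\qquad k=\lceil\sqrt d\,\rceil,$$

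where $C_0$ is a large absolute constant. Rescale so that $D=1$.

**Shrinking sets.** The method takes a target value $\phi$, which is later found by bisection. For $\delta\ge0$ define

$$K_\delta=\Big\{w:\ (1+\delta)\Big(F\big(\tfrac{w}{1+\delta}\big)-\phi\Big)\le2\delta V\Big\}.$$

One oracle call either confirms that a point lies in $K_\delta$ or separates it from $K_\delta$. The defining inequality is jointly convex in $(w,\delta)$, so

$$(1-\beta)K_\delta+\beta K_0\subseteq K_{(1-\beta)\delta}.\tag{3}$$

Until the proof of Theorem 12 we assume $\phi\ge F^*+\epsilon$. By convexity, $K_0$ then contains the ball of radius $r_0=r\epsilon/V$ around $w^\circ=(1-\epsilon/V)w^*$.

**The localizer.** Cuts are stored as the rows of a weighted least squares problem. Row $s$ has a normal $a_s$, an offset $o_s$, a weight $\theta_s\in(0,1]$ and a coefficient $c_s$. Its *slack* at $w$ is $\ell_s(w)=o_s-\langle a_s,w\rangle$. Put

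$$Q(w)=\sum_s\Big(\frac{\theta_s}{2}\ell_s(w)^2-c_s\ell_s(w)\Big),\qquad B=\sum_s\theta_sa_sa_s^\top,\qquad H=\sum_sa_sa_s^\top .$$

The *center* is $z=\arg\min Q$. There are $d$ permanent base rows, whose normals are the coordinate vectors and which have $o_s=c_s=0$ and $\theta_s=1$. All other rows are called *cuts*, and the *threshold* of a cut is $T_s=1/(L\theta_s)$.

Two operations change the localizer.

- An *insertion* appends a cut with $\theta_s=c_s=1$.
- A *halving round* takes a set $S$ of cuts and estimates $\hat\ell_s$ of their slacks at $z$. For $s\in S$ it replaces $(\theta_s,c_s)$ by $(\theta_s/2,\ c_s-\theta_s\hat\ell_s/2)$.

A cut is *touched* when it is inserted or halved.

**Blocks.** The center is computed only between blocks of iterations. Let $z_0,B_0,H_0,\theta_s^0$ denote the values at the start of the current block. Rows present at that time are *old*. Let $A$ be the matrix whose rows are the normals of the *new* rows, and define

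$$G=I+AH_0^{-1}A^\top,\qquad \text{mass}=\operatorname{tr}\big(B_0^{-1}A^\top G^{-1}A\big).$$

The *load* of the block is $\sum1/\theta_s$ over the cuts it has touched, plus an estimate of its mass within a factor of two. Inside a block we hold only an implicit representation of an approximate center $\bar z$.

> **Algorithm 1: Subsampled cutting-plane method**
>
> **Input:** the oracle, the parameters above, and a target $\phi$.
>
> 1. Set $x=0$ and $\delta=1/r$. Open a block.
> 2. **while** $\delta>\epsilon/(2V)$ **do**
> 3. &emsp;Put $\Lambda=\tau H_0^{-1}+(1-\tau)H^{-1}$.
> 4. &emsp;Draw $L$ independent points $q=(1-\beta)x+\beta(\bar z+\tau\xi)$ with $\xi\sim\mathcal N(0,\Lambda)$.
> 5. &emsp;**if** all of them lie in $K_{(1-\beta)\delta}$, set $x\leftarrow(1-\beta)x+\beta\bar z$ and $\delta\leftarrow(1-\beta)\delta$. Close the block and open a new one.
> 6. &emsp;**else** insert a positive multiple of one separating vector and perform a halving round. If the load exceeds $k$, close the block and open a new one.
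> 7. **return** $q/(1+\delta)$ for the last point $q$ drawn.

Four comments explain these steps.

1. To close a block, we compute $z$ exactly and halve every cut with $|\ell_s(z)|\ge T_s$, using $\hat\ell_s=\ell_s(z)$. This round does not move the center.
2. A cut through a random point can be useless, because its normal may be aligned with the noise. Step 5 certifies that the current set already contains most of a Gaussian around $x$. Lemma 7 shows that every failed query then gives a nearly central cut at $\bar z$, whatever normal the oracle chooses.
3. The queries are cheaper to draw than the center is to compute. Over $j$ cuts the center moves by about $\sqrt j$ on average. A standard Gaussian coordinate can be given mean $b$ by changing it with probability $O(|b|)$. So only a small subsample of the rows has to be read.
4. Halving allows the center to move far inside an earlier cut. The noise uses the unweighted matrix $H$, so its covariance never grows.

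## 3. Related work

### 3.1 First-order and Newton-type methods

Accelerated variance reduction solves (1) in $\tilde O(d(n+\sqrt{\kappa n}))$ FLOPS (Allen-Zhu, 2017). For losses with stable curvature, leverage score sampling replaces $\sqrt{\kappa n}$ by $\sqrt{\kappa d}$ (Liu et al., 2017; Agarwal et al., 2020). Our inner loop pairs a sketched Hessian with an accurate gradient, as Liu et al. and Pilanci and Wainwright (2016) do.

Interior-point methods avoid $\kappa$ but need an explicit barrier. For linear programs their exponent fell from $2.5$ (Vaidya, 1989) to that of matrix multiplication (Cohen, Lee and Song, 2019; arXiv:2612.24403). We borrow two devices from van den Brand et al. (2020, 2021): refreshing estimates on dyadic time scales, and sampling rows through a hidden sketch in such a way that the output law does not depend on the sketch.

### 3.2 Cutting-plane methods

Vaidya (1996) obtained $\tilde O(d)$ oracle calls with one matrix inversion per call. Lee, Sidford and Wong (2015) reduced the amortized work to $\tilde O(d^2)$ per call, and Jiang et al. (2020) to $O(d^2)$. The recent preprint arXiv:2612.37288 also uses quadratic work per iteration.

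Jiang et al. give evidence that quadratic work per call is necessary for the feasibility problem, in which no point of the set is known. Our result does not contradict this, because it uses the ball in (2).

Several ingredients have precedents. The least squares center resembles the online Newton step (Hazan, Agarwal and Kale, 2007). Atkinson and Vaidya (1995) discard cuts whose slack has grown. Ben-Ameur and Neto (2007) query between an inner and an outer point. Kalai and Vempala (2006) anneal at the rate $1-d^{-1/2}$, and Carmon et al. (2023) exploit the overlap of Gaussians with nearby means.

### 3.3 Matrix multiplication and leverage score subsampling

Let $\gamma\ge2$ be an exponent such that a matrix product with dimensions $d,d,k$, in any order, takes $O(d^\gamma)$ FLOPS. The exponent of square multiplication satisfies $\omega\le\gamma+\frac12$.

**Theorem 1** (Vassilevska Williams et al., 2024). *One may take $\gamma=2.043$.*

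**Theorem 2** (Cohen et al., 2015). *In $\tilde O(\mathrm{nnz}(X)+d^\omega+d^{2.01})$ FLOPS one can compute a matrix $\tilde X$ with $O(d\log d)$ rows such that, with high probability, $X^\top X\preceq\tilde X^\top\tilde X\preceq2X^\top X$.*

### 3.4 Gaussian concentration

We use three standard facts (Borell, 1975; Vershynin, 2018). Let $\xi$ be standard Gaussian in $\mathbb R^d$.

- If a closed set has Gaussian measure at least $1/2$, then $\xi$ lies within distance $u$ of it with probability at least $1-e^{-u^2/2}$.
- With probability at least $1-e^{-u^2/2}$, we have $\|\xi\|_2\le\sqrt d+u$.
- With probability at least $1-2e^{-u^2/2}$, all singular values of a $j\times j'$ standard Gaussian matrix with $j\le j'$ lie within $\sqrt j+u$ of $\sqrt{j'}$.

## 4. Convergence analysis

### 4.1 Preliminaries on the localizer

**Definition 3.** An insertion with normal $a$ and slack $\ell$ is *admissible* if, just before it,

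$$\tau/2\le\|a\|_{B^{-1}}^2\le\tau,\qquad|\ell(z)|\le\tau,\qquad\ell(w^\circ)\ge r_0\|a\|_2-\tau.$$

A halving round is *admissible* if $S$ contains every cut with $|\ell_s(z)|\ge2T_s$, and

$$|\hat\ell_s|\ge T_s\quad(s\in S),\qquad\sum_{s\in S}\theta_s\big(\hat\ell_s-\ell_s(z)\big)^2\le\tau^2.$$

In the next three lemmas all operations are admissible. Each insertion is followed by one halving round, and any further rounds use exact slacks. The first lemma says that the localizer is a cutting-plane method with a nearly linear number of cuts.

**Lemma 4.** *Fewer than $dL^4$ cuts are inserted, and $\sum_s1/\theta_s\le2dL^4$ at all times. Every cut is halved at most $L/6$ times and always satisfies $|\ell_s(z)|\le3T_s$.*

The next two bounds control the sizes of the subsamples.

**Lemma 5.** *Let $z_1,z_2$ be the centers at two times, and let $J$ be the set of cuts touched in between. With the weights at the later time,*

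$$\sum_{s\notin J}\theta_s\langle a_s,z_2-z_1\rangle^2\le\sum_{s\in J}\frac1{\theta_s}.$$

**Lemma 6.** *The masses of all blocks sum to at most $5dL^4$.*

### 4.2 Outer loop analysis and stopping criterion

The following lemma is the reason that noisy queries are useful. Write $\sigma_K(g)=\sup_{w\in K}\langle g,w\rangle$.

**Lemma 7.** *Let $K,K'$ be closed convex sets with $(1-\beta)K+\beta K_0\subseteq K'$. Suppose that $K$ has measure at least $0.9$ under $\mathcal N(x,\beta^2\tau^2C)$, and let $0\prec\Lambda\preceq C$. Fix $\bar z$ and draw $q$ as in step 4. With probability at least $1-2e^{-L}$, every $g$ with $\langle g,q\rangle\ge\sigma_{K'}(g)$ satisfies*

$$\langle g,\bar z\rangle-\sigma_{K_0}(g)\ge\tau\big(0.4\|g\|_C-L\|g\|_\Lambda\big).$$

We now list what the outer loop needs from the linear algebra. Lemma 11 will supply it.

**Assumption 8.** Given the past, the queries have the law stated in step 4. Halving rounds are admissible. Each inserted cut $(a,o)$ satisfies

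$$\tau/2\le\|a\|_{B^{-1}}^2\le\tau,\qquad|o-\langle a,z\rangle|\le\tau,\qquad|o-\langle a,\bar z\rangle|\le4\tau^2\big(1+\|a\|_{H_0^{-1}}\big).$$

**Proposition 9.** *Under Assumption 8, with probability $1-e^{-\Omega(L)}$, all insertions are admissible. Algorithm 1 then stops after $\tilde O(d)$ oracle calls and $\tilde O(\sqrt d)$ blocks, and it returns a point with $F\le\phi+\epsilon$.*

### 4.3 Inner loop analysis

Call a vector $v$ *implicit* if we hold $B_0v$. Forming $v$ itself would cost $d^2$ FLOPS. We measure its size by

$$|v|^2=\sum_{s\text{ old and untouched in this block}}\theta_s^0\langle a_s,v\rangle^2.$$

**Lemma 10.** *Suppose that $B_0^{-1}a_s$ and $H_0^{-1}a_s$ are known for all old rows, and that at most $k$ old rows have been touched. After $\tilde O(d^\gamma)$ FLOPS of preprocessing, the following operations are available for adaptively chosen implicit vectors $v$.*

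*(a) Given $m>0$, select each old row independently with probability $\min\{1,m\theta_s^0\langle a_s,v\rangle^2\}$, in $\tilde O(d(k+m|v|^2))$ FLOPS.*

*(b) Given a matrix $E$ with $O(k)$ rows and a bound $\mu\ge\operatorname{tr}(EB_0^{-1}E^\top)$, estimate $Ev$ to Euclidean error $\eta$, in $\tilde O(d(k+\mu|v|^2/\eta^2))$ FLOPS.*

*(c) Given $0<\nu\le1$, draw $j$ independent samples from $\mathcal N(v,\nu H_0^{-1})$, in $\tilde O(dk(|v|^2+j/\nu))$ FLOPS. A block may request $\tilde O(k)$ samples in total.*

*Each call can be coupled to one with exactly the stated behavior, except with probability $e^{-\Omega(L)}$.*

**Lemma 11.** *As long as all insertions are admissible, a block can be implemented so that Assumption 8 holds, except with probability $e^{-\Omega(L)}$. Its cost is $\tilde O(d^\gamma(1+n_{\rm cl}/k))$ FLOPS, where $n_{\rm cl}$ is the number of cuts halved when it closes.*

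Combining the two loops gives the main result.

**Theorem 12.** *Under (2), there is an algorithm that returns $w$ with $F(w)\le F^*+\epsilon$ with probability at least $1-p$. It makes $d\,L^{O(1)}$ oracle calls and uses $d^{\gamma+1/2}L^{O(1)}$ further FLOPS. In particular, $\tilde O(d^{2.543})$ FLOPS suffice.*

**Proof.** First let $\phi\ge F^*+\epsilon$. Apply Lemma 11 and the proof of Proposition 9 together, by induction over the iterations. Admissibility of the earlier insertions gives Assumption 8 for the next iteration, and this makes the next insertion admissible.

There are $\tilde O(\sqrt d)$ blocks. By Lemma 4 the numbers $n_{\rm cl}$ sum to $\tilde O(d)$. The run therefore costs $\tilde O(d^{\gamma+1/2})$ FLOPS and returns a point with $F\le\phi+\epsilon$.

For an arbitrary $\phi$, stop the run if it exceeds these budgets or cannot be continued. Call it successful if it returns a point with $F\le\phi+\epsilon$, which the oracle can check. Except with probability $e^{-\Omega(L)}$, an unsuccessful run implies $F^*>\phi-\epsilon$.

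Bisect the interval $[F(0)-V,F(0)]$, which contains $F^*$, until its length is at most $\epsilon$. This takes at most $L$ runs. The best point found, counting $0$ among the candidates, has $F\le F^*+3\epsilon$. Finally replace $\epsilon$ by $\epsilon/3$. ∎

## 5. Applications

In (1), one subgradient already requires products with $X$ and $X^\top$. The method can absorb these products as well.

**Theorem 13.** *Let $F(w)=\Phi(Mw)$ satisfy (2), where $M\in\mathbb R^{n'\times d}$ contains the $d\times d$ identity among its rows. Suppose that, given $Mw$, an oracle returns $F(w)$ and a vector $g\in\mathbb R^{n'}$ such that $M^\top g$ is a valid answer for $F$. Then the guarantee of Theorem 12 holds with $\tilde O(d)$ calls to this oracle and $\tilde O(n'd^{\gamma-1/2})$ further FLOPS.*

**Proof.** The implementation in Appendices F and G handles two kinds of $d$-dimensional objects. Points, displacements and the vectors $B_0^{-1}a_s,H_0^{-1}a_s$ are of the first kind. Normals and the representations $B_0v$ are linear functionals. The implementation only forms linear combinations within one kind and evaluates functionals on vectors, either singly or in matrix products.

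Store a vector $v$ as $Mv$, and store a functional $M^\top g$ as $g$. The base rows have this form because $M$ contains the identity. Every operation carries over, and its cost grows by a factor $O(n'/d)$. ∎

**Corollary 14.** *Let the objective in (1) satisfy (2). Suppose that values and subgradients of each $f_i:\mathbb R\to\mathbb R$ cost $O(1)$. Let $R$ be given by an oracle that returns a value and a subgradient on its domain, and a separating hyperplane elsewhere. With high probability, an $\epsilon$-suboptimal point can be found as follows.*

*(a) For arbitrary convex losses, with $\tilde O((n+d)d^{1.543})$ FLOPS and $\tilde O(d)$ calls to $R$.*

*(b) If $1\le f_i''\le\chi$ for all $i$, with $\tilde O(\chi(\mathrm{nnz}(X)+d^{2.543}))$ FLOPS and $\tilde O(\chi d)$ calls to $R$.*

**Proof.** For (a), apply Theorem 13 to the matrix formed by stacking $X$ and $I$.

For (b), add the constraint $\|w\|_2\le D$ to $R$, write $f$ for the loss, and take $\tilde X$ from Theorem 2. Starting at $w_0=0$, let $w_{t+1}$ minimize the subsampled proximal Newton model

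$$F_t(w)=f(w_t)+\langle\nabla f(w_t),w-w_t\rangle+\frac\chi2\|\tilde X(w-w_t)\|_2^2+R(w)$$

to accuracy $\epsilon/(4\chi)$. The curvature bounds give $F\le F_t\le F+\chi\|X(\cdot-w_t)\|_2^2$. With $v=w^*-w_t$ and $\vartheta=1/(2\chi)$, they also give

$$F_t(w_t+\vartheta v)\le(1-\vartheta)F(w_t)+\vartheta\big(F^*-\tfrac12\|Xv\|_2^2\big)+\chi\vartheta^2\|Xv\|_2^2=(1-\vartheta)F(w_t)+\vartheta F^*.$$

Thus the gap $F(w_t)-F^*$ stays at most $V$ and falls below $\epsilon$ after $\tilde O(\chi)$ steps.

Since $\|X(w-w^*)\|_2^2\le2(F(w)-F^*)$, each $F_t$ satisfies (2) with $9\chi V$ in place of $V$. Apply Theorem 13 to $F_t$, stacking $\tilde X$ and $I$. Each step also needs one gradient of $f$. ∎

Theorem 12 applies beyond machine learning. For example, the algorithm of Lee, Sidford and Wong (2015) for submodular minimization uses $\tilde O(d^2)$ evaluations and $\tilde O(d^3)$ further operations.

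**Corollary 15.** *An integer-valued submodular function on $d$ elements, bounded in absolute value by $U$, can be minimized with high probability using $d^2\operatorname{polylog}(dU)$ evaluations and $d^{2.543}\operatorname{polylog}(dU)$ further operations.*

**Proof.** Apply Theorem 12 to the Lovász extension on the unit cube, translated so that its midpoint is the origin. Take $r=\epsilon=1/2$, $D=\sqrt d$ and $V=2U$. An oracle call needs $O(d)$ evaluations and one sort. The best threshold set of the output has value within $1/2$ of the minimum, so it is optimal. ∎

## 6. Summary and discussion

A cutting-plane method for convex minimization does not need to compute its center after every cut. Gaussian samples around the center suffice, and they can be drawn by subsampling. This gives $\tilde O(d^{2.543})$ FLOPS with nearly linear oracle complexity. It also removes the polynomial dependence on $\kappa$ from the subsampled proximal Newton subproblem, for any regularizer with a first-order oracle.

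The result is an arithmetic bound. We have not analyzed bit complexity, the logarithmic factors are large, and we report no experiments. The method does not cover feasibility problems without a known interior point. We also do not reach matrix multiplication time, and whether that is possible for general convex functions remains open.

## References

- N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli and A. Sidford. Leverage score sampling for faster accelerated regression and ERM. *ALT*, 2020.
- Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *STOC*, 2017.
- D. Atkinson and P. Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. *Mathematical Programming*, 1995.
- W. Ben-Ameur and J. Neto. Acceleration of cutting-plane and column generation algorithms: applications to network design. *Networks*, 2007.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 1975.
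- N. Bou-Rabee, A. Eberle and R. Zimmer. Coupling and convergence for Hamiltonian Monte Carlo. *Annals of Applied Probability*, 2020.
- J. van den Brand, Y. T. Lee, A. Sidford and Z. Song. Solving tall dense linear programs in nearly linear time. *STOC*, 2020.
- J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021.
- Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford and K. Tian. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.
- M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- M. B. Cohen, Y. T. Lee and Z. Song. Solving linear programs in the current matrix multiplication time. *STOC*, 2019.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
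- H. Jiang, Y. T. Lee, Z. Song and S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. *STOC*, 2020.
- A. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 2006.
- Y. T. Lee, A. Sidford and S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.
- X. Liu, C.-J. Hsieh, J. D. Lee and Y. Sun. An inexact subsampled proximal Newton-type method for large-scale machine learning. arXiv:1708.08552, 2017.
- M. Pilanci and M. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *JMLR*, 2016.
- P. Vaidya. Speeding-up linear programming using fast matrix multiplication. *FOCS*, 1989.
- P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.
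- V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. New bounds for matrix multiplication: from alpha to omega. *SODA*, 2024.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- *Solving linear programs in truly matrix multiplication time.* arXiv:2612.24403, 2026.
- *Optimal oracle complexity across all dimensions with quadratic work per iteration.* arXiv:2612.37288, 2026.

## Appendix A. Proof of Lemma 4

We use induction over the operations. Let $t\le dL^4$ be the number of cuts, and let $Q^*=\min Q$, which starts at zero.

**One operation.** An insertion adds $\frac12\ell^2-\ell$ to $Q$. At the old center this term lies in $[-\tau,2\tau]$, and its gradient has squared $B^{-1}$-norm at most $2\tau$. So $Q^*$ changes by at most $2\tau$. The center moves by at most $\sqrt{2\tau}$ in the new $B$-norm.

A halving round adds

$$\sum_{s\in S}\frac{\theta_s}4\Big(\hat\ell_s^{\,2}-(\ell_s-\hat\ell_s)^2\Big)$$

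to $Q$. At $z+v$, the subtracted terms sum to at most $\frac12\tau^2+\frac12\|v\|_B^2$, while the old $Q$ equals $Q^*+\frac12\|v\|_B^2$. Hence $Q^*$ changes by $\sum_S\theta_s\hat\ell_s^{\,2}/4$ minus a number in $[0,\tau^2/2]$.

The new gradient at $z$ is $\sum_S\frac{\theta_s}2(\ell_s(z)-\hat\ell_s)a_s$, so the center moves by at most $\tau$ in the new $B$-norm. For an exact round, both the loss in $Q^*$ and the movement are zero.

**Slacks.** One operation changes the slack of a cut by at most $\sqrt{2\tau/\theta_s}\le T_s/10$. Halving doubles the threshold. It follows that $|\ell_s(z)|\le2.1T_s$ after each round and $|\ell_s(z)|\le2.2T_s$ after each insertion. The estimates used satisfy $|\hat\ell_s|\le3T_s$.

**Multipliers.** By the induction hypothesis, a cut has been halved at most $\log_2(4dL^4)\le L/6$ times. Each halving changes $c_s$ by at most $3/(2L)$. Thus every cut satisfies

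$$|c_s-1|\le\tfrac14,\qquad \lambda_s:=c_s-\theta_s\ell_s(z)\in[\tfrac12,\tfrac32].\tag{4}$$

Define $\lambda_s$ by the same formula for base rows. Optimality of $z$ says $\sum_s\lambda_sa_s=0$, so the function $\sum_s\lambda_s\ell_s$ is constant. Therefore

$$Q^*=-\sum_s\lambda_s\ell_s(w^\circ)-\frac12\sum_s\theta_s\ell_s(z)^2.$$

The base rows contribute $\langle z,w^\circ\rangle-\frac12\|z\|_2^2\le\frac12$. By admissibility and (4), the cuts contribute at most $\frac32\tau t-\frac{r_0}2\sum_{\rm cuts}\|a_s\|_2$.

In the other direction, halving a cut of weight $\theta$ contributes at least $1/(4L^2\theta)$ to $Q^*$. Comparing the two bounds on $Q^*$ gives

$$\frac1{4L^2}\sum_{\rm cuts}\Big(\frac1{\theta_s}-1\Big)+\frac{r_0}2\sum_{\rm cuts}\|a_s\|_2\le\frac12+4\tau t.\tag{5}$$

So $\sum_{\rm cuts}(1/\theta_s-1)\le2L^2+t/10$, and hence $\sum_s1/\theta_s\le2dL^4$.

**Number of cuts.** Suppose $t=dL^4$. By (5), at least $t/2$ cuts have never been halved. Add their matrices $a_sa_s^\top$ to $I$ in order of insertion. Each partial sum is dominated by the matrix $B$ at the time of the next such insertion. Every addition therefore multiplies the determinant by at least $1+\tau/2$, and the final log-determinant is at least $t\tau/8=dL/8$.

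But (5) gives $\sum_{\rm cuts}\|a_s\|_2\le9dL/r_0$. The log-determinant is then at most $d\log(1+(9dL/r_0)^2)<dL/8$, a contradiction. ∎

## Appendix B. Proof of Lemma 5

Let $Q_U$ be the sum of the terms of $Q$ with $s\notin J$. It is the same function at both times. Half of the quantity to be bounded equals

$$Q_U(z_2)-Q_U(z_1)-\langle\nabla Q_U(z_1),z_2-z_1\rangle.$$

Use the thresholds $T_s$ at the later time, which are the larger ones. By Lemma 4 and (4), the term of a cut in $J$, evaluated at the center of either time, has absolute value at most $4T_s$. By Appendix A,

$$Q_2^*-Q_1^*\le\sum_{s\in J}\Big(2\tau+\frac9{4L^2\theta_s}\Big)\le2\sum_{s\in J}T_s.$$

So $Q_U(z_2)-Q_U(z_1)\le10\sum_JT_s$.

Next, $-\nabla Q_U(z_1)=\sum\lambda_sa_s$, where the sum runs over the cuts in $J$ present at the first time. For these cuts $\lambda_s\le3/2$ and $|\langle a_s,z_2-z_1\rangle|\le6T_s$. The whole expression is therefore at most $19\sum_JT_s\le\frac12\sum_J1/\theta_s$. ∎

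## Appendix C. Proof of Lemma 6

Let $H_j$ be the unweighted matrix at the start of block $j$, and let $A_j,G_j$ be the matrices $A,G$ at its end. Put $M_j=A_j^\top A_j=H_{j+1}-H_j$ and $P_j=A_j^\top G_j^{-1}A_j$. Then $P_j\preceq M_j$ and $P_j\preceq H_j$.

Let $\bar\theta_s$ be the final weights, and let $\Sigma_j$ be the inverse of $\sum\bar\theta_sa_sa_s^\top$ over the old rows of block $j$. The matrices $\Sigma_j$ decrease with $j$, and $\Sigma_j$ dominates the matrix $B_0^{-1}$ of block $j$. The mass of that block is thus at most

$$\operatorname{tr}(\Sigma_jP_j)\le\operatorname{tr}(\Sigma_{j+1}M_j)+\operatorname{tr}\big((\Sigma_j-\Sigma_{j+1})H_j\big)
=2\operatorname{tr}(\Sigma_{j+1}M_j)+\operatorname{tr}(\Sigma_jH_j)-\operatorname{tr}(\Sigma_{j+1}H_{j+1}).$$

A row inserted in block $j$ has $a_s^\top\Sigma_{j+1}a_s\le1/\bar\theta_s$. Summing over $j$ gives at most $2\sum_s1/\bar\theta_s+d\le5dL^4$. ∎

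## Appendix D. Proof of Lemma 7

Let $\xi'\sim\mathcal N(0,C-\Lambda)$ be independent of $\xi$, and define the closed set

$$S=\big\{v:\ \Pr\nolimits_{\xi'}[x+\beta\tau(v+\xi')\in K]\ge0.8\big\}.$$

Markov's inequality gives $\Pr[\xi\in S]\ge1/2$. The $0.8$-quantile of a standard Gaussian exceeds $0.8$, so for all $v\in S$ and all $g$,

$$\sigma_K(g)\ge\langle g,x\rangle+\beta\tau\big(\langle g,v\rangle+0.8\|g\|_{C-\Lambda}\big).$$

Put $u=\sqrt{2L}$. With probability at least $1-2e^{-L}$, there is $v\in S$ with $\|\xi-v\|_{\Lambda^{-1}}\le u$, and also $\|\xi\|_{\Lambda^{-1}}\le\sqrt d+u$. On this event, simultaneously for all $g$,

$$\sigma_K(g)\ge\langle g,x\rangle+\beta\tau\big(\langle g,\xi\rangle+0.8\|g\|_C-(0.8+u)\|g\|_\Lambda\big).$$

If $\langle g,q\rangle\ge\sigma_{K'}(g)$, then $\langle g,q\rangle\ge(1-\beta)\sigma_K(g)+\beta\sigma_{K_0}(g)$. Substitute the last display and divide by $\beta$:

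$$\langle g,\bar z\rangle-\sigma_{K_0}(g)\ge\tau(1-\beta)\big(0.8\|g\|_C-(0.8+u)\|g\|_\Lambda\big)-\tau\beta\langle g,\xi\rangle.$$

Only a fraction $\beta$ of the noise term remains, and $\beta\langle g,\xi\rangle\le(1+u)\|g\|_\Lambda$. The claim follows from $\beta\le1/2$ and $1.8+2u\le L$. ∎

## Appendix E. Proof of Proposition 9

We maintain the following invariant: for some $C\succeq H_0^{-1}$, the set $K_\delta$ has measure at least $0.9$ under $\mathcal N(x,\beta^2\tau^2C)$.

Initially it holds with $C=I$, because $K_{1/r}$ contains the unit ball and $\mathbb E\|\beta\tau\xi\|_2^2=\tau^2$. Opening a new block preserves it, since $H$ only increases. If a query passes with probability less than $0.9$, then step 5 is taken with probability at most $0.9^L$. Otherwise step 5 restores the invariant with $C=\Lambda\succeq H^{-1}$.

Since $\Lambda\preceq H_0^{-1}\preceq C$, Lemma 7 applies to every query, by (3). Moreover $B\preceq H$, so an inserted normal satisfies

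$$\|a\|_\Lambda\le\sqrt\tau\|a\|_{H_0^{-1}}+\|a\|_{H^{-1}}\le\sqrt\tau\big(\|a\|_{H_0^{-1}}+1\big).$$

Also $\sigma_{K_0}(a)\ge\langle a,w^\circ\rangle+r_0\|a\|_2$. Together with Assumption 8, these bounds give

$$o-\langle a,w^\circ\rangle\ge r_0\|a\|_2+0.4\tau\|a\|_{H_0^{-1}}-\big(L\tau^{3/2}+4\tau^2\big)\big(\|a\|_{H_0^{-1}}+1\big)\ge r_0\|a\|_2-\tau.$$

So the insertion is admissible. By Lemma 4, step 6 occurs fewer than $dL^4$ times. Step 5 occurs at most $L\sqrt d$ times. A union bound over these iterations gives the stated probability.

A cut is touched in at most $L$ blocks. Lemmas 4 and 6 therefore bound the total load by $O(dL^5)$, so only $\tilde O(\sqrt d)$ blocks close because of their load. At termination $q\in K_\delta$, and hence $F(q/(1+\delta))\le\phi+2\delta V\le\phi+\epsilon$. ∎

## Appendix F. Proof of Lemma 10

All sums run over old rows. Put $u_s=B_0^{-1}a_s$ and $h_s=H_0^{-1}a_s$. A single coordinate $v_s:=\langle a_s,v\rangle=\langle B_0v,u_s\rangle$ costs $O(d)$ FLOPS. We use the identities

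$$v=\sum_s\theta_s^0v_su_s=\sum_sv_sh_s,\qquad B_0^{-1}=\sum_s\theta_s^0u_su_s^\top,\qquad H_0^{-1}=\sum_sh_sh_s^\top.\tag{6}$$

**Part (a).** Let $m_s=m\theta_s^0v_s^2$ and $\pi_s=\min\{1,m_s\}$. Make the old rows the leaves of a balanced binary tree, whose depth is at most $L/100$. For each of $L^4$ independent standard Gaussian vectors $\psi$, store $\sum_{s\in P}\psi_s\sqrt{\theta_s^0}\,u_s$ at every node $P$. This takes $\tilde O(d^2)$ FLOPS. The squared inner products with $B_0v$ give an estimate $\tilde m_P$ of $\sum_{s\in P}m_s$ within a factor $1\pm1/L$, at cost $\tilde O(d)$.

Starting at the root, expand every internal node with $\tilde m_P\ge1/8$. A leaf reached in this way is selected with probability $\pi_s$. From each unexpanded internal node that is reached, release a Poisson number of walkers with mean $4\tilde m_P$. A walker descends by choosing between children in proportion to their estimates.

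The numbers of walkers at the leaves are independent Poisson variables. Their means $\bar m_s\le1/2$ lie in $[3m_s,5m_s]$ and can be computed along the path. Select a visited leaf with probability $\pi_s/(1-e^{-\bar m_s})\le1$. This gives exactly the required law.

Every expanded node has $\sum_{s\in P}\pi_s\ge1/10$. So with high probability we visit $\tilde O(1+\sum_s\pi_s)$ nodes, and $\sum_s\pi_s\le k+m|v|^2$.

To handle adaptivity, consider a run with an ideal sampler. Its inputs are independent of the stored vectors $\psi$, so all the estimates are accurate on these inputs with high probability. Whenever the estimates are accurate, the two samplers have the same law. The two runs can therefore be coupled to agree.

**Part (b).** Apply (a) with $m=100\mu/\eta^2$, and let $\hat v$ be the sum of $\theta_s^0v_su_s/\pi_s$ over the selected rows. By (6), $\hat v$ is unbiased and has covariance at most $B_0^{-1}/m$. Hence $\mathbb E\|E(\hat v-v)\|_2^2\le\eta^2/100$, and the error is at most $\eta/3$ with probability at least $0.9$. Repeat $L$ times and return an estimate that lies within $2\eta/3$ of more than half of the estimates.

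**Part (c).** During preprocessing, compute $\tilde O(k)$ independent vectors $\sum_s\psi_sh_s\sim\mathcal N(0,H_0^{-1})$ and keep their coefficients $\psi$. This costs $\tilde O(d^\gamma)$ FLOPS. Each vector is used once, and we may assume $|\psi_s|\le L/2$ for all $s$.

First let $j=1$, and put $b_s=v_s/\sqrt\nu$. We use the reflection coupling of two Gaussians (see Bou-Rabee et al., 2020): replace $\psi_s$ by $b_s-\psi_s$ with probability

$$\big(1-e^{b_s\psi_s-b_s^2/2}\big)_+\le\min\{1,L|b_s|\}.\tag{7}$$

Let $\varphi$ be the standard Gaussian density. The retained mass has density $\min\{\varphi,\varphi(\cdot-b_s)\}$ and the reflected mass has density $(\varphi(\cdot-b_s)-\varphi)_+$. So the new coefficient has law $\mathcal N(b_s,1)$. By (6), the modified vector multiplied by $\sqrt\nu$ has law $\mathcal N(v,\nu H_0^{-1})$.

To avoid reading all the $b_s$, take the union of two independent selections. The first is (a) with $m=k$. The second selects row $s$ with probability $\min\{1,L^2/(k\nu\theta_s^0)\}$, and by Lemma 4 it has size $\tilde O(k/\nu)$. Before truncation at $1$, the two probabilities have product $L^2b_s^2$. So row $s$ is selected with a computable probability of at least $\min\{1,L|b_s|\}$.

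Reflect a selected coefficient with probability equal to the left side of (7) divided by its selection probability. The cost is $\tilde O(dk(|v|^2+1/\nu))$.

For general $j$, draw $Y\sim\mathcal N(v,\frac\nu jH_0^{-1})$ in this way. Take independent stored vectors $\xi_1,\dots,\xi_j\sim\mathcal N(0,\nu H_0^{-1})$, with average $\bar\xi$. The vectors $Y+\xi_i-\bar\xi$ are jointly Gaussian and uncorrelated, and each has the required law. ∎

## Appendix G. Proof of Lemma 11

We show that a step costs $\tilde O(kd)$ FLOPS on average. Operations on matrices of order $O(k)$ fit within this budget, since $k^3=O(kd)$.

**Opening and closing.** We keep the vectors $u_s,h_s$ of Appendix F. By (6) and the Woodbury identity, they can be updated after a change of $\tilde O(k)$ rows with $\tilde O(1)$ matrix products of the shape in Section 3.3. The exact center and its slacks then cost $\tilde O(d^2)$, as does making $\bar z$ explicit. Generating $\tilde O(k)$ samples from $\mathcal N(0,B_0^{-1})$ and $\mathcal N(0,H_0^{-1})$ costs $\tilde O(d^\gamma)$.

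**The approximate center.** Let $Q_{\rm old}$ be the part of $Q$ that comes from old rows, with their current parameters, and let $B_{\rm old}$ be its Hessian. Let the columns of $U$ be the vectors $u_s$ of the touched old rows. The Woodbury identity gives

$$B_{\rm old}^{-1}=B_0^{-1}+UWU^\top,\tag{8}$$

where $W\succeq0$ has order at most $k$ and is known exactly. Maintaining the inner products needed for $W$ and $AU$ costs $O(kd)$ per touched row. By (8), $B_{\rm old}^{-1}y$ can be obtained as an implicit vector in $O(kd)$ FLOPS.

Let $\Theta$ be the diagonal matrix of the weights of the new rows, and let $c,o$ be their coefficients and offsets. We maintain a vector $\alpha$, indexed by the new rows, and define

$$\bar z=z_0-B_{\rm old}^{-1}\big(\nabla Q_{\rm old}(z_0)+A^\top\alpha\big),\qquad
\hat\ell=\Theta^{-1}(c-\alpha),\qquad
\rho=\hat\ell-(o-A\bar z).$$

The gradient $\nabla Q_{\rm old}(z_0)$ is a combination of touched rows, so $\bar z-z_0$ is an implicit vector. The invariant between steps is

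$$\|\rho\|_{G^{-1}}\le\tau^2.\tag{9}$$

A vector has $G^{-1}$-norm at most $\eta$ exactly when it can be written as $e-A\zeta$ with $\|e\|_2^2+\|\zeta\|_{H_0}^2\le\eta^2$. For any such representation of $\rho$, we have $\nabla Q(\bar z)=A^\top\Theta\rho$ and therefore $\nabla Q(\bar z+\zeta)=A^\top\Theta e+B_{\rm old}\zeta$. It follows that

$$\|\bar z+\zeta-z\|_B\le2\eta.\tag{10}$$

In particular $|\bar z-z|\le3\tau^2$. Lemma 5 then gives $|\bar z-z_0|^2=O(k)$ while the load is at most $k$.

**Two sketches.** Let $\Xi$ have $Lk$ independent columns with law $\mathcal N(0,B_0^{-1}/(Lk))$. We use $\Xi$ only through the products $g^\top\Xi$ with the at most $k+1$ separating vectors of the block.

Orthonormalize these vectors, in order, in the inner product given by $B_0^{-1}$. Each resulting direction is determined by earlier products and by randomness independent of $\Xi$. Its product with $\Xi$ is therefore a fresh isotropic Gaussian. By Section 3.4, $\Xi\Xi^\top$ approximates the form $B_0^{-1}$ within a factor $1\pm0.1$ on the span of the separating vectors. A second sketch does the same for $H_0^{-1}$.

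Using (8), we obtain approximations $\tilde G$ and $\tilde N$, within the same factor, of

$$G\qquad\text{and}\qquad N=\Theta^{-1}+AB_{\rm old}^{-1}A^\top.$$

Lemma 4 gives $G\preceq N\preceq2dL^4G$.

Let $\tilde G=ZZ^\top$ be the Cholesky factorization, with $Z$ lower triangular, and put $E=Z^{-1}A$. An insertion appends one row to each of $Z$ and $E$, at cost $O(kd)$, and leaves the earlier rows unchanged. For row $E_i$ of $E$, the number $\mu_i=\|E_i\|_{B_0^{-1}}^2$ is known within $1\pm0.1$ from the first sketch. The sum of these estimates is within a factor of two of the mass, and we use it in the load.

**Scaling and offset.** For a separating vector $g$,

$$\|g\|_{B^{-1}}^2=\min_y\big\{\|y\|_{\Theta^{-1}}^2+\|g-A^\top y\|_{B_{\rm old}^{-1}}^2\big\}.$$

The first sketch gives this value within $1\pm0.1$. So we can scale $g$ to a normal $a$ with $\tau/2\le\|a\|_{B^{-1}}^2\le\tau$.

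If the new row would take the load above $k$, compute $z$ exactly, insert the row with $o_{\rm new}=\langle a,z\rangle$, and close the block. The closing round serves as its halving round. By (9) and (10), this offset satisfies Assumption 8.

Otherwise let $A_+,Z_+,G_+$ denote the enlarged matrices. Use Lemma 10(b) to estimate the product of the new row of $E$ with $\bar z$, to error $\tau^2/10$. For the $i$th new row this costs $\tilde O(kd(1+\mu_i))$. Put $y=o-\hat\ell$, so that $A\bar z-y=\rho$. Append the estimate to $Z^{-1}y$ and multiply by $Z_+$. The result has the form $y_+=(y,o_{\rm new})$, which defines the offset, and

$$\|A_+\bar z-y_+\|_{G_+^{-1}}\le4\tau^2.\tag{11}$$

Write $A_+\bar z-y_+=e-A_+\zeta$ as above, with $\eta=4\tau^2$. The first coordinates give a representation of $\rho$, so (10) applies to this $\zeta$. The last coordinate gives $|o_{\rm new}-\langle a,\bar z+\zeta\rangle|\le4\tau^2$. Both offset bounds in Assumption 8 follow.

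**Tracking $E\bar z$.** Let $\bar z_i$ be the approximate center after $i$ insertions in this block. Let $i^-$ be $i$ with its lowest nonzero binary digit cleared. Each step belongs to at most $L$ of the intervals $(i^-,i]$, and each cut is touched in at most $L$ steps. Lemma 5 and (10) therefore give

$$\sum_i|\bar z_i-\bar z_{i^-}|^2=\tilde O(k),\qquad
\sum_i\ \sum_{j\in(i^-,i]}(1+\mu_j)=\tilde O(k).\tag{12}$$

After step $i$, if the block continues, we estimate the products of the first $i$ rows of $E$ with $\bar z_i$ by two calls to Lemma 10(b).

- For rows $1,\dots,i^-$, estimate the products with $\bar z_i-\bar z_{i^-}$ and add the estimate stored at step $i^-$.
- For rows in $(i^-,i]$, estimate the products with $\bar z_i-z_0$ and add the exact products with $z_0$.

Use error $\tau^2/(20L)$ in each call. The recursion has depth at most $L$, so the total error is at most $\tau^2/10$. By (12), all these calls together cost $\tilde O(k^2d)$.

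**Restoring (9).** After an insertion, extend $\alpha$ by zero. This leaves $\bar z$ unchanged. The new residual is $A_+\bar z-y_+$ plus the last coordinate vector, so by (11) its $G_+^{-1}$-norm is at most $2$. From now on we drop the subscript $+$.

The tracked products and the estimate for the new row give an estimate $\hat\rho_0$ of $\rho$, with $G^{-1}$-error at most $\tau^2/4$. Adding $\Delta$ to $\alpha$ moves $\bar z$ by $v=-B_{\rm old}^{-1}A^\top\Delta$, where $|v|\le\|\Delta\|_N$. It changes $\rho$ by

$$-N\Delta=-\Theta^{-1}\Delta+ZEv.$$

For $j=0,\dots,L-1$, add $\Delta_j=\tilde N^{-1}\hat\rho_j$ to $\alpha$ and estimate the corresponding $Ev$ by Lemma 10(b). At cost $\tilde O(kd)$ this gives

$$\hat\rho_{j+1}=\hat\rho_j-N\Delta_j+e_j,\qquad\|e_j\|_{G^{-1}}\le\frac{\tau^2}{100}\|\Delta_j\|_N.$$

Since $\tilde N$ approximates $N$ and $G\preceq N$, the norm $\|\hat\rho_j\|_{N^{-1}}$ at least halves in each iteration, and $\sum_j\|\Delta_j\|_N\le5$. Since $N\preceq2dL^4G$, we end with $\|\hat\rho_L\|_{G^{-1}}\le\tau^2/4$. The true residual differs from $\hat\rho_L$ by at most $\tau^2/4+\tau^2/20$ in this norm. This proves (9).

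**The halving round.** Use the entries of $\hat\ell$ as the slack estimates of new rows, and $\hat\ell_s=\ell_s(\bar z)$ for old rows. By (9) and (10), the weighted Euclidean error of all these estimates together is at most $4\tau^2\le\tau$.

Apply Lemma 10(a) to $\bar z-z_0$ with $m=7L^2$. Among the selected and touched cuts, halve those with $|\hat\ell_s|\ge T_s$. This costs $\tilde O(kd)$.

To see that the round is admissible, note that the previous closing round left $|\ell_s(z_0)|\le1.5T_s$. An untouched cut with $|\ell_s(z)|\ge2T_s$ therefore has $|\langle a_s,\bar z-z_0\rangle|\ge0.4T_s$, and it is selected with probability one.

With these estimates, halving changes neither $\nabla Q_{\rm old}(\bar z)$ nor $\Theta^{-1}(c-\alpha)$. So $\bar z$ and $\rho$ are unchanged, and (9) persists.

**Drawing the queries.** We need independent samples from

$$\mathcal N\big(\bar z_i,\ \tau^3H_0^{-1}+\tau^2(1-\tau)H^{-1}\big).$$

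The vector $\bar z_i-z_0$ is the sum of the increments $\bar z_j-\bar z_{j^-}$ over $j=i,i^-,(i^-)^-,\dots$. There are at most $L$ of them, and increment $j$ is needed for at most $j-j^-$ values of $i$.

When increment $j$ is formed, use Lemma 10(c) to draw $L(j-j^-)$ samples around it with $\nu=\tau^3/L$. By (12), the total cost is $\tilde O(k^2d)$. For a query, add to $z_0$ one unused sample for each increment. Then add stored Gaussian noise to bring the covariance up to $\tau^3H_0^{-1}$.

For the remaining covariance, keep a pool of $\tilde O(k)$ independent samples $\xi_j\sim\mathcal N(0,H^{-1})$ and remove one for each query. When $a$ is inserted, compute $y_j=\langle a,\xi_j\rangle+\psi_j$ with fresh standard Gaussians $\psi_j$. Gaussian conditioning gives

$$\xi_j=y_j(H+aa^\top)^{-1}a+\xi_j',$$

where the $\xi_j'$ are independent of $y$ and of each other, and have law $\mathcal N(0,(H+aa^\top)^{-1})$.

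Mix the samples by a Householder reflection that maps $y$ to a multiple of the first coordinate vector, and discard the first sample. The terms involving $y$ cancel in all the others. They are therefore independent samples with the updated covariance, obtained at cost $\tilde O(kd)$.

Unused samples do not influence any decision of the algorithm, so each query has the required law given the past. All the work inside the block sums to $\tilde O(k^2d)=\tilde O(d^2)$ FLOPS, which completes the proof. ∎
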